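\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Don}{D^{\mathrm{ON}}}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\begin{center}
\large\bf The exact Hausdorff error in home range estimation\\ under arbitrary sampling schemes
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
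An animal moves as a reflected Brownian motion with drift in a set $S\subset\RR^d$, $d\ge2$, and a GPS records only part of its path. For a GPS that is periodically on and off up to time $T$, Cholaquidis, Fraiman and Hern\'andez-Banadik gave the rate $(\log^2T/T)^{1/d}$ for the Hausdorff distance between $S$ and the recorded path, and asked how the on and off periods should be chosen. We prove a sharp threshold for this distance, with an explicit constant, that holds uniformly over all deterministic sets of observation times. The schedule enters only through the mean volume of a Wiener sausage. For fixed on and off periods and battery life $B$, the error is almost surely $\exp\{-(1+o(1))\sqrt{\pi g_0B/2}\}$ in the plane, where $g_0$ is the minimum of the stationary density. For $d\ge3$ it is equivalent to an explicit multiple of $(\log B/B)^{1/(d-2)}$. We determine how fast the device must be switched to do better with the same battery, and how long an experiment must last for equally spaced planar locations to be as good as independent ones.
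\end{abstract}

\section{Introduction}

The home range, a notion that goes back to Burt \cite{burt}, is the region that an animal uses in its ordinary life. Tracking devices produce strongly dependent locations, so it is natural to estimate this region from a continuous-time model. In \cite{ch16} the home range is a compact set $S$ and the animal performs a reflected Brownian motion in it. A drift is added in \cite{ch20}, which makes the stationary density $g$ non-uniform.

Because batteries are limited, the path is seldom recorded in full. Cholaquidis, Fraiman and Hern\'andez-Banadik \cite{cfh} study a GPS that alternates on-periods of length $\delta_1$ with off-periods of length $\delta_2$, up to time $T$. Their main theorem concerns any subset of $S$ that contains the recorded path. It states that such a set is consistent in Hausdorff distance when $\delta_1,\delta_2$ are fixed, and that its error is $o((\log^2T/T)^{1/d})$ when $\delta_1+\delta_2$ grows suitably. The best choice of $\delta_1,\delta_2$ for a given duration and battery life is left open there.

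Faster rates have since been obtained for a path without drift that is observed without interruption. Van Werde and Sanders \cite[Theorem 2.7]{vws} recover a planar boundary at rate $\exp(-c\sqrt T)$. Guillaume \cite{gui} shows that the path is $\eps$-dense after a time of order $\log^2(1/\eps)$ if $d=2$, and $\eps^{2-d}\log(1/\eps)$ if $d\geq 3$. Exact constants are known at the two extremes of the sampling problem. For a continuously observed Brownian motion on a manifold without boundary they are the cover time theorems of Dembo, Peres, Rosen and Zeitouni \cite{dprz} ($d=2$) and of Dembo, Peres and Rosen \cite{dpr} ($d\ge3$); on the two-dimensional torus even the limit law is now known \cite{drz}. For independent points in a smooth domain the constant is due to Penrose \cite{pen}.

We obtain the exact first-order behaviour for every deterministic schedule, under the assumptions on $S$ and on the drift made in \cite{cfh}. To a set $\I$ of observation times we attach a number $V(\I,\eps)$, which depends neither on $S$ nor on the drift. The recorded path becomes $\eps$-dense when $V(\I,\eps)$ crosses the level
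\[
\max\Big\{\frac{d}{\min_Sg},\ \frac{2(d-1)}{\min_{\partial S}g}\Big\}\log\frac1\eps .
\]
The constants of \cite{dprz,dpr,pen} are thus instances of one formula, which also governs all intermediate schedules. For the on--off model it replaces the rate in \cite{cfh} by the true one, and it shows how the error depends on $\delta_1$ and $\delta_2$.

The plane is the case of ecological interest, and it is the hardest one. Visits to different small discs are correlated at all scales, and the excursion counts used in \cite{dprz,bk,sch} ignore the times at which excursions occur, so they do not see the schedule. We keep from those papers the truncated second moment method, with finitely many scales as in \cite{sch}, and we truncate under a size-biased law, as is done for multiplicative chaos in \cite{ber}. Excursion counts are replaced by sums of conditional hitting probabilities over blocks of time. Near the boundary a union bound gives the wrong constant, and we use a fractional moment instead.

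\section{Some Preliminaries}

We write $\mu$ for Lebesgue measure, $B(x,r)$ and $\mathring B(x,r)$ for the closed and open balls, and $\omega_d=\mu(B(0,1))$. The set of points within distance $r$ of a set $A$ is $B(A,r)$, and $d_H$ is the Hausdorff distance. The symbol $\pi$ always denotes the number.

Let $W$ be a standard Brownian motion in $\RR^d$. For a bounded set $J\subset[0,\infty)$ put
\[
v(J,\eps)=\EE\,\mu\big(B(\{W_t:t\in J\},\eps)\big),\qquad v(\emptyset,\eps)=0 .
\]
This function is monotone, subadditive and translation invariant in $J$. By Spitzer's theorem \cite{spi} and scaling, as $t/\eps^2\to\infty$,
\begin{equation}\label{spitzer}
v([0,t],\eps)\sim\frac{2\pi t}{\log(t/\eps^2)}\quad(d=2),\qquad v([0,t],\eps)\sim c_d\,t\,\eps^{d-2}\quad(d\ge3),
\end{equation}
where $c_d=d(d-2)\omega_d/2$.

\subsection{Outline of the results}

Theorem \ref{main} is the threshold for a general schedule. Theorem \ref{battery} deduces the exact rate for the on--off model, and Theorem \ref{design} treats the choice of the period. Corollary \ref{fixes} deals with isolated locations. All proofs are in the Appendix.

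\subsection{Reflected Brownian motion with drift}

Throughout, $d\ge2$ and $S$ is the closure of a bounded connected open set with $C^2$ boundary. The function $f:S\to\RR$ has a Lipschitz gradient, and $X$ is the solution \cite{sai} of
\[
X_t=X_0+W_t-\frac12\int_0^t\nabla f(X_s)\,ds+\int_0^t\mathbf n(X_s)\,d\xi_s,\qquad X_t\in S,
\]
where $\mathbf n$ is the inner unit normal and $\xi$ is the boundary local time. The process is reversible with respect to the probability $\nu(dx)=g(x)dx$, $g\propto e^{-f}$. We denote its semigroup by $P_t$, its transition density with respect to $\mu$ by $q_t$, and its filtration by $\F_t$. Set
\[
g_0=\min_Sg,\qquad g_1=\min_{\partial S}g,\qquad \gamma=\max\Big\{\frac d{g_0},\frac{2(d-1)}{g_1}\Big\}.
\]
In the plane $\gamma=2/g_0$. We use the following known facts.

\begin{proposition}\label{known}
There are $C,\zeta>0$ such that, for $y,w,w'\in S$,
\begin{gather}
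C^{-1}(t\wedge1)^{-d/2}e^{-C|y-w|^2/t}\le q_t(y,w)\le C(t\wedge1)^{-d/2}e^{-|y-w|^2/(Ct)},\quad t>0,\label{gauss}\\
|q_t(y,w)-q_t(y,w')|\le Ct^{-d/2}(|w-w'|/\sqrt t)^{\zeta},\quad 0<t\le1,\label{holder}\\
\PP_y\big(\textstyle\sup_{s\le t}|X_s-y|>r\big)\le Ce^{-r^2/(Ct)},\quad 0<t\le1.\label{exit}
\end{gather}
Moreover $\sup_y\|P_t(y,\cdot)-\nu\|_{TV}\to0$ as $t\to\infty$.
\end{proposition}

The bounds \eqref{gauss} and \eqref{holder} are the standard consequences of volume doubling and the Poincar\'e inequality for the Neumann form; see \cite[Chapters 2--3]{gsc}. Both properties hold in $S$ and are unaffected by the weight $g$, which is bounded above and below. The bound \eqref{exit} follows from \eqref{gauss} and the strong Markov property. The last assertion follows from the lower bound in \eqref{gauss}; see also \cite{ch20}.

\section{General Schedules and the On--Off Model}

\begin{definition}
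A \emph{schedule} is a non-empty deterministic compact set $\I\subset[0,\infty)$. Its \emph{error} and its \emph{swept volume} at resolution $\eps$ are
\[
D(\I)=d_H(\{X_t:t\in\I\},S),\qquad V(\I,\eps)=\int_{\RR}v(\I\cap[t,t+1],\eps)\,dt .
\]
The \emph{on--off schedule} of \cite{cfh} is $\bigcup_{k=0}^{p-1}[k\Delta,k\Delta+\delta_1]$, where $\Delta=\delta_1+\delta_2$. Its battery life is $B=p\delta_1$, its duration is $T=p\delta_1+(p-1)\delta_2$, and its error is denoted by $\Don$.
\end{definition}

\begin{theorem}\label{main}
For every $b>0$ there are $\eps_0,c>0$, depending only on $b$, $S$ and $f$, such that the following holds for all $\eps<\eps_0$, all schedules $\I$ and all $z\in S$.
\begin{itemize}
\item[a)] If $V(\I,\eps)\ge(1+b)\gamma\log(1/\eps)$, then $\PP_z(D(\I)>\eps)\le\eps^{b/2}$.
\item[b)] If $V(\I,\eps)\le(1-b)\gamma\log(1/\eps)$, then $\PP_z(D(\I)<\eps)\le\eps^{c}$.
\end{itemize}
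\end{theorem}

\begin{remark}
$D(\I)$ is the largest Hausdorff error of a subset of $S$ that contains the recorded path. This is the class of estimators considered in \cite{cfh}. All our upper bounds therefore apply to each member of the class, for instance to the $r$-convex hull when $S$ is $r$-convex. The lower bounds show that they are exact for the class as a whole; a particular member may do better.
\end{remark}

To apply the theorem to the on--off model, define for large $u$
\[
\eps_u=\exp\Big(-\sqrt{\pi g_0u/2}\Big)\quad(d=2),\qquad
\eps_u=\Big(\frac{\gamma\log u}{(d-2)c_d\,u}\Big)^{1/(d-2)}\quad(d\ge3).
\]
In the remaining statements $p\to\infty$, the parameters $\delta_1,\delta_2$ may depend on $p$, and the initial distribution is arbitrary.

\begin{theorem}\label{battery}
Suppose that $\delta_1$ is bounded away from zero, and let $\delta_2\ge0$ be arbitrary.
\begin{itemize}
\item[a)] If $d=2$, then $B^{-1/2}\log(1/\Don)\to\sqrt{\pi g_0/2}$ a.s.
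\item[b)] If $d\ge3$, then $\Don=O(\eps_B)$ a.s., and $\Don/\eps_B\to1$ in probability. The convergence is almost sure if $\delta_1$ and $\delta_2$ are fixed.
\end{itemize}
\end{theorem}

\subsection{The choice of the period}

In Theorem \ref{battery} only the battery life matters. No schedule of duration $T$ can have a smaller error than $[0,T]$, for which $\eps_B$ becomes $\eps_T$. The next result describes the passage from one to the other.

\begin{theorem}\label{design}
Fix $\theta=\delta_1/\Delta\in(0,1)$ and let $T\to\infty$, so that $B\sim\theta T$. The following limits hold in probability.
\begin{itemize}
\item[a)] Let $d=2$ and $\min\{1,\log^+(1/\Delta)/\log(1/\eps_T^2)\}\to y$. Then
\[
\frac{\log\Don}{\log\eps_T}\to\frac{(1-\theta)y+\sqrt{(1-\theta)^2y^2+4\theta}}2 .
\]
\item[b)] Let $d\ge3$. Then $\Don/\eps_T\to\theta^{-1/(d-2)}$ if $\Delta/\eps_T^2\to\infty$, and $\Don/\eps_T\to1$ if $\Delta/\eps_T^2\to0$.
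\end{itemize}
\end{theorem}

\begin{remark}
This answers the design question of \cite{cfh} to first order, for a fixed ratio $B/T$. The limit in a) increases strictly from $\sqrt\theta$ to $1$ as $y$ goes from $0$ to $1$. So in the plane all periods with $\log^+(1/\Delta)=o(\sqrt T)$ give the same leading exponent as spending the battery in one stretch. The optimal exponent is reached exactly when $\Delta\le\eps_T^{2+o(1)}$.
\end{remark}

\section{Some examples}

\subsection{Slowly growing periods}

Take $\Delta\asymp\log T$, the shortest order allowed in part b) of the main theorem of \cite{cfh}. If $\delta_1$ is bounded below, then $B\ge cT/\log T$, and Theorem \ref{battery} gives almost surely
\[
\Don=O\big(e^{-c\sqrt{T/\log T}}\big)\quad(d=2),\qquad \Don=O\big((\log^2T/T)^{1/(d-2)}\big)\quad(d\ge3).
\]
Some restriction on $\delta_1$ is needed even for the rate stated in \cite{cfh}. If $\delta_1=T^{-2}$ and $\eps=a(\log^2T/T)^{1/d}$, then $V(\I,\eps)\le Cp\eps^d\le Ca^d\log T$. For small $a$, Theorem \ref{main} b) then gives $\PP(\Don\ge\eps)\to1$.

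\subsection{Isolated locations}

If $\I$ consists of $p$ times more than one unit apart, then $V(\I,\eps)=p\omega_d\eps^d$. Hence $p\omega_dD(\I)^d/\log p\to\gamma/d$ in probability, which is the constant of \cite{pen} for independent points. In the plane a much shorter experiment is enough.

\begin{corollary}\label{fixes}
Let $d=2$ and $\delta_1=0$, so that $p$ equally spaced locations are recorded in $[0,T]$. If $T/\log^2p\to a\in(0,\infty]$, then
\[
\frac{\log p}{\pi p\,(\Don)^2}\to\Big(g_0-\frac1{2\pi a}\Big)_+\quad\text{in probability.}
\]
\end{corollary}

Thus the rate for independent points is attained if and only if $a>1/(2\pi g_0)$, and their constant is attained if and only if $a=\infty$.

\section{Concluding Remarks}

To first order, the error depends on the schedule only through $V$, and on the habitat only through $\gamma$. Schedules can therefore be compared at a given resolution before anything is known about the animal. In the planar on--off model our results identify the leading term of $\log\Don$. We do not obtain lower-order terms such as those of \cite{bk,drz} for the continuously observed torus. Schedules that react to the observed path are not covered.

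\section{Appendix}

We write $L=\log(1/\eps)$, $O_x=\mathring B(x,\eps)$, $v(J)=v(J,\eps)$ and $V=V(\I,\eps)$. A point $x$ is \emph{hit in $J$} if $X_t\in O_x$ for some $t\in J$. Constants $C$ depend only on $S$ and $f$. Terms $o(1)$ refer to $\eps\to0$ with the auxiliary parameters fixed, and are uniform in schedules and points.

\subsection{Auxiliary results}

Let $\WW=\int\PP_w\,dw$ be Wiener measure with initial law $\mu$. Then $v(J)=\WW(W_t\in O_0\text{ for some }t\in J)$. Kneser's inequality states that
\begin{equation}\label{kneser}
v(J,\lambda\eps)\le\lambda^dv(J,\eps),\qquad\lambda\ge1.
\end{equation}
For finite $J$ it holds because Voronoi cells are star-shaped about their centres, and the general case follows by approximation.

We use the classical last exit decomposition. For finite $J$ and $t\in J$ let
\[
e_t(w)=\ind_{O_0}(w)\,\PP_w(W_{t'-t}\notin O_0\text{ for all }t'\in J,\ t'>t),\qquad m_t=\int e_t\,d\mu .
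\]
Then $\EE_we_t(W_{t-s})$ is the probability that a Brownian motion which is at $w$ at time $s$ is in $O_0$ at time $t$ and at no later time of $J$. Consequently
\begin{equation}\label{last}
\sum_{t\in J}m_t=v(J),\qquad U_s(w):=\sum_{t\in J,\,t\ge s}\EE_we_t(W_{t-s})\le1,
\end{equation}
and $U_s(w)=1$ if $s\in J$ and $w\in O_0$.

We also need to thin sets of times. Given $\eta>0$, there is $\sigma>0$ with the following property. If every time in $J$ is followed, with delay in $[0,\sigma\eps^2]$, by a time in $J'$, then
\begin{equation}\label{thin}
\begin{gathered}
\PP_\nu\big(|X_t-x|<(1+\eta)\eps\text{ for some }t\in J'\big)\ge(1-\eta)\PP_\nu(x\text{ is hit in }J),\\
v(J')\ge(1-\eta)v(J).
\end{gathered}
\end{equation}
The first bound follows from \eqref{exit} and the Markov property at the first hit. The second follows from the same argument for $W$ and from \eqref{kneser}. Selecting greedily from right to left, we find in any finite $J$ a $\sigma\eps^2$-separated subset $J'$ of this kind. We call it a \emph{thinning} of $J$.

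Finally, let $A_1,\dots,A_m$ be events with $A_i\in\mathcal G_{i+1}$ for some filtration. Since $(1-u)e^u\le1$,
\begin{equation}\label{hazard}
\EE\Big[\ind\{\text{no }A_i\text{ occurs}\}\exp\sum_i\PP(A_i\mid\mathcal G_i)\Big]\le1 .
\end{equation}

\begin{lemma}\label{return}
Let $0\le s<t\le2$ and $4\eps^2\le\sigma\le\min\{t,\ s\vee|x-y|^2\}$. The probability that $X$ (with $x,y\in S$) or $W$, started at $y$, visits $O_x$ during $[s,t]$ is at most
\[
C'\,\frac{\log(t/\sigma)+C}{\log(t/\eps^2)}\quad(d=2),\qquad C(\eps^2/\sigma)^{d/2-1}\quad(d\ge3).
\]
Here $C'$ depends only on $S$ and $f$, and $C'=1$ for $W$.
\end{lemma}

\begin{proof}
By the strong Markov property the probability is at most the mean time spent in $O_x$ during $[s,2t]$, divided by the least mean time spent there during $[0,t]$ from a point of $\overline{O_x}$. Divide both by the volume of $O_x$ (of $O_x\cap S$ in the case of $X$). For planar $W$ the numerator is then at most $(\log(t/\sigma)+C)/(2\pi)$. The denominator is at least
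\[
\int_{\eps^2}^t\frac{e^{-2\eps^2/u}}{2\pi u}\,du\ge\frac{\log(t/\eps^2)-2}{2\pi}.
\]
The term $-2$ is absorbed by enlarging $C$, since a bound above $1$ is trivial. For planar $X$, \eqref{gauss} gives the same estimates up to constant factors. For $d\ge3$ the two quantities are at most $C\sigma^{1-d/2}$ and at least $\eps^{2-d}/C$.
\end{proof}

\begin{lemma}\label{window}
For $0<\sigma\le1$ let $V_\sigma=\sigma^{-1}\int v(\I\cap[t,t+\sigma])\,dt$. Then $V\le V_\sigma$. If $d\ge3$ and $\sigma/\eps^2\to\infty$, then $V_\sigma\le(1+o(1))V$. If $d=2$ and $\sigma\ge\eps^{2a+o(1)}$ with $0\le a<1$, then $V_\sigma\le(1+o(1))V/(1-a)$.
\end{lemma}

\begin{proof}
By monotone convergence we may take $\I$ finite. Let $H=\{t\in\I:W_t\in O_0\}$. For $u\in H$ let $l_u\in(0,\infty]$ be the distance to the next point of $H$. By Fubini's theorem $V_\sigma=\WW[\sum_{u\in H}\min(l_u/\sigma,1)]$. Hence $V_\sigma\ge V\ge\WW[\#\{u:l_u>1\}]$.

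Fix $\kappa\in(0,1)$, and let $\varrho$ be the supremum over starting points in $O_0$ of the probability of visiting $O_0$ during $[\kappa\sigma,2]$. Apply the Markov property at the first point of $H\cap[t,t+\sigma]$. With conditional probability at least $1-\varrho$ there is $u\in H\cap[t,t+(1+\kappa)\sigma]$ with $l_u>1$. Integrating in $t$ gives $(1-\varrho)V_\sigma\le(1+\kappa)V$. Now bound $\varrho$ by Lemma \ref{return} and let $\kappa\to0$.
\end{proof}

Let $\rho(y)$ be the distance from $y$ to $\partial S$. In a fixed tubular neighbourhood of $\partial S$, let $y^*$ be the point symmetric to $y$ with respect to its nearest boundary point. This map is a $C^1$ involution, and on $\partial S$ its derivative is the reflection in the tangent plane. Terms involving $y^*$ are read as zero outside the neighbourhood. Put $\Phi(w)=w$ for $w\in S$ and $\Phi(w)=w^*$ for $w\notin S$.

\begin{lemma}\label{kernel}
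For each $M$, as $t\to0$, uniformly in $y\in S$ and $|w-y|\le M\sqrt t$,
\[
q_t(y,\Phi(w))=(1+o(1))\big[\varphi_t(w-y)+\varphi_t(w-y^*)\big],
\]
where $\varphi_t$ is the $N(0,tI)$ density. In particular $\sup q_t\le(2+o(1))\varphi_t(0)$.
\end{lemma}

\begin{proof}
It suffices to consider sequences along which $\rho(y)/\sqrt t$ converges in $[0,\infty]$. If the limit is infinite, the boundary is reached before time $t$ with vanishing probability, and $(X_t-y)/\sqrt t$ converges to a standard normal vector.

Suppose that the limit is finite. The function $\rho$ is $C^2$ in $S$ near $\partial S$. Until $X$ leaves that neighbourhood, It\^o's formula gives
\[
\rho(X_s)=\rho(y)+\int_0^s\nabla\rho(X_u)\cdot dW_u+O(s)+\xi_s .
\]
With $\mathbf n=\nabla\rho(y)$, the integral equals $\mathbf n\cdot W_s+o_P(\sqrt t)$ uniformly in $s\le t$. The one-dimensional Skorokhod map is Lipschitz, so $\xi_t=\xi_t^0+o_P(\sqrt t)$, where $\xi^0$ is the regulator of $\rho(y)+\mathbf n\cdot W$. Thus $X_t=y+W_t+\mathbf n\xi^0_t+o_P(\sqrt t)$. The main term is a Brownian motion reflected in the tangent half-space, and its density is $\varphi_t(\cdot-y)+\varphi_t(\cdot-y^*)$.

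In both cases the rescaled densities are equicontinuous by \eqref{holder}, and the rescaled domains converge locally to $\RR^d$ or to a half-space. So weak convergence implies locally uniform convergence of the densities up to the boundary. The limit is positive, and in the second case it is invariant under the limiting reflection. This proves the first claim. The second follows from it and \eqref{gauss}.
\end{proof}

\begin{lemma}\label{compare}
Let $\eps^2\le\tau\to0$. Uniformly in $x\in S$ and in non-empty finite sets $J$ of diameter at most $\tau$,
\[
\frac12-o(1)\le\frac{\PP_\nu(x\text{ is hit in }J)}{g(x)v(J)}\le1+o(1).
\]
The ratio tends to $1/2$ if $x\in\partial S$, and to $1$ if $\rho(x)/\sqrt\tau\to\infty$.
\end{lemma}

\begin{proof}
Fix $\eta,\sigma>0$, and suppose first that $J$ is $\sigma\eps^2$-separated. Put $\hat e_t(y)=e_t(y-x)+e_t(y^*-x)$ for $y\in S$, and $N=\sum_{t\in J}\hat e_t(X_t)$. For small $\eps$ the functions $\hat e_t$ vanish outside $\mathring B(x,(1+\eta)\eps)$. A change of variables and \eqref{last} give $\EE_\nu N=(1+o(1))g(x)v(J)$.

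For $s\in J$ and $y\in S\cap B(x,2\eps)$, the same change of variables and Lemma \ref{kernel} give
\[
G(s,y):=\sum_{t\in J,\,t\ge s}\EE_y\hat e_t(X_{t-s})=(1+o(1))\big[U_s(y-x)+U_s(y^*-x)\big].
\]
The separation of $J$ is what allows us to apply that lemma to each term with $t>s$. Hence $G\le2+o(1)$ always, and $G\le1+o(1)$ if $\rho(x)/\sqrt\tau\to\infty$. For $|y-x|<(1-\eta)\eps$ we have $G\ge1-o(1)$ always, and $G\ge2-o(1)$ if $x\in\partial S$.

Let $p_\pm$ be the probability that $X_t\in\mathring B(x,(1\pm\eta)\eps)$ for some $t\in J$. Stopping at the first such time gives
\[
p_-\inf G\le\EE_\nu N\le p_+\sup G,
\]
with the infimum taken over the smaller ball. Apply these bounds with $\eps/(1-\eta)$ and $\eps/(1+\eta)$, respectively, in place of $\eps$. By \eqref{kneser} they give the lemma for separated sets, up to factors $1+O(\eta)$. For general $J$, pass to a thinning and use \eqref{thin} and \eqref{kneser}. Finally let $\eta\to0$.
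\end{proof}

When $1/\tau$ is an integer, put $\Gamma(\tau)=\sum_{l=1}^{1/\tau}(l\tau)^{-d/2}$.

\begin{lemma}\label{conc}
For all $\eta,m>0$ there is $\chi>0$, independent of $\tau$, with the following property. Let $h_0,h_1,\dots$ be finitely many non-negative functions on $S$ with $\|h_j\|_\infty\le\chi$ and $\Gamma(\tau)\nu(h_j)\le\chi$. Then $\Lambda=\sum_jh_j(X_{j\tau})$ satisfies
\[
\PP_\nu(|\Lambda-\EE_\nu\Lambda|>\eta F)\le2e^{-mF}\qquad\text{for all }F\ge\EE_\nu\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\lambda=\pm2m/\eta$ and $\psi_j(y)=\EE[\exp(\lambda\sum_{i\ge j}h_i(X_{i\tau}))\mid X_{j\tau}=y]$. Fix a small $\kappa\le1/20$, and an integer $t_0$ such that $|P_{t_0}\psi-\nu(\psi)|\le\kappa\|\psi\|_\infty$ for all bounded $\psi$. Put $j'=j+t_0/\tau$ and $Y=\sum_{j\le i<j'}h_i(X_{i\tau})$.

By \eqref{gauss}, $\sum_{0\le l<t_0/\tau}P_{l\tau}h_{i+l}\le Ct_0\chi$ for every $i$. Expanding $Y^k$ and using the Markov property (Khasminskii's argument) gives $\EE[Y^k\mid X_{j\tau}]\le k!(Ct_0\chi)^k$. For small $\chi$ we thus have $\EE[|e^{\lambda Y}-1|\mid X_{j\tau}]\le\kappa$, and so
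\[
|\psi_j-\nu(\psi_{j'})|\le2\kappa\|\psi_{j'}\|_\infty .
\]
Since $\psi_j=1$ for large $j$, backward induction gives $|\psi_j/\nu(\psi_j)-1|\le10\kappa$ for all $j$. If $\kappa$ and then $\chi$ are small enough, it follows that
\[
\nu(\psi_j)=\nu(\psi_{j+1})+\nu\big((e^{\lambda h_j}-1)P_\tau\psi_{j+1}\big)\le\nu(\psi_{j+1})\big(1+(\lambda+m)\nu(h_j)\big).
\]
Hence $\EE_\nu e^{\lambda(\Lambda-\EE_\nu\Lambda)}\le e^{mF}$, and Markov's inequality concludes the proof.
\end{proof}

\paragraph{Blocks.} Given a large integer $K$, put
\[
n=\lceil\eps^{-2/K}\rceil,\qquad\tau_k=n^{-k},\qquad r_k=\sqrt{\tau_k}\sim\eps^{k/K},\qquad K_1=\lfloor K-\sqrt K\rfloor .
\]
A \emph{$k$-block} is an interval $[i\tau_k,(i+1)\tau_k)$. Its \emph{head} is the first $(k+1)$-block in it. Only heads with $1\le k\le K-2$ will be used. Under $\PP_\nu$ we are free to translate the schedule. Averaging over translations and using Lemma \ref{window},
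\begin{equation}\label{average}
\int_0^1\sum_{k\text{-blocks }A}v((\I+a)\cap A)\,da=V_{\tau_k},\qquad
\int_0^1\sum_{\text{heads }A}v((\I+a)\cap A)\,da=\sum_{k=1}^{K-2}\frac{V_{\tau_{k+1}}}n\le\frac{2K^2V}n .
\end{equation}
Let $J$ be a finite subset of a $k$-block that avoids its head. Let $h(y)$ be the probability that a given $x\in S$ is hit in $J$ when the block starts at $y$. Lemmas \ref{return} and \ref{compare} and \eqref{spitzer} give
\begin{equation}\label{small}
\|h\|_\infty\le\frac C{K-k},\qquad\Gamma(\tau_k)\big(\nu(h)+v(J)\big)\le\frac{Ck}{K-k}\qquad(d=2).
\end{equation}
For $d\ge3$ both quantities are $o(1)$.

\subsection{Proof of Theorem \ref{main} a)}

Discarding the observations before time $1$ changes $V$ by $o(1)$, and the law of $X_1$ is at most $C\nu$. We may therefore work under $\PP=\PP_\nu$. By monotone convergence we may also replace $\I$ by a finite subset.

Let $\mathcal N$ be a maximal $\eps/L$-separated subset of $S$. Assuming $V\ge(1+b-o(1))\gamma L$, we show that all points of $\mathcal N$ are hit with probability $1-O(\eps^{3b/4})$. By \eqref{kneser} this can be applied with $(1-2/L)\eps$ in place of $\eps$, which gives a).

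Choose $\eta$ small in terms of $b$, and then $K$ large. Remove from $\I$ the times that lie in heads. By \eqref{average} and subadditivity, we can first translate $\I$ so that the remaining set $\I'$ satisfies
\begin{equation}\label{mass}
\sum_{k\text{-blocks }A}v(\I'\cap A)\ge(1-o(1))V
\end{equation}
for $k=1$, and hence for all $k\ge1$.

\medskip\noindent\emph{Step 1: points far from the boundary or very close to it.}
Let $k_0=5$ if $d=2$, and $k_0=K-2$ if $d\ge3$. For $x\in\mathcal N$ let $h_j$ be the probability of hitting $x$ at a time of $\I'$ in the $j$th $k_0$-block, as a function of the position at the start of the block. By \eqref{small}, Lemma \ref{conc} applies with $m=1$. Together with \eqref{hazard} it gives
\[
\PP(x\text{ is not hit})\le3\exp\Big(-(1-\eta)\sum_j\nu(h_j)\Big).
\]
We bound the sum by Lemma \ref{compare} and \eqref{mass}. If $\rho(x)>r_{k_0-1}$, it is at least $(1-o(1))g_0V\ge(1+b-o(1))dL$, and there are at most $\eps^{-d-o(1)}$ such points. If $\rho(x)\le r_{K_1}$, it is at least $(1-o(1))g_1V/2\ge(1+b-o(1))(d-1)L$, and there are at most $\eps^{-(d-1)-2/\sqrt K-o(1)}$ such points. Both classes contribute $O(\eps^{3b/4})$. For $d\ge3$ they exhaust $\mathcal N$.

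\medskip\noindent\emph{Step 2: hitting estimates in the planar boundary layer.}
Let $d=2$ and $4\le k<K_1$. Split the points of $\mathcal N$ with $r_{k+1}<\rho(x)\le r_k$ into $O(1/r_k)$ groups, each contained in a ball $B(x_0,2r_k)$ with $x_0\in\partial S$. Fix a group $\mathcal C$. Then $\#\mathcal C\le C(Lr_k/\eps)^2$.

In each $1$-block $A$ we keep only a thinning $J$ of $\I'\cap A$, so that $v(J)\ge(1-\eta)v(\I'\cap A)$. Fix $A$, and let $e_t,m_t$ refer to $J$. Divide $A$ into $(k-2)$-blocks $[s_i,s_{i+1})$, $i\ge0$, and put $J_i=J\cap[s_i,s_{i+1})$. Since heads were removed, $t-s_i\ge\tau_{k-1}$ for $t\in J_i$. Define
\begin{gather*}
\underline q_u(y)=\inf\{q_u(y,w):w\in S\cap B(x_0,3r_k)\},\\
a_i(y)=\sum_{t\in J_i}m_t\,\underline q_{t-s_i}(y),\qquad
\beta_i=\sum_{t\in J,\ t\ge s_i+\tau_{k-3}}m_t\varphi_{t-s_i}(0).
\end{gather*}
If $t-s\ge\tau_{k+2}$ and $w\in O_0$, then $\EE_we_t(W_{t-s})=(1+o(1))m_t\varphi_{t-s}(0)$. So $\beta_i\le1+o(1)$ by \eqref{last}, and Lemma \ref{return} gives, for every $s$,
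\begin{equation}\label{middle}
\sum_{t\in J,\ \tau_{k+2}\le t-s\le\tau_{k-3}}m_t\varphi_{t-s}(0)\le C/\sqrt K .
\end{equation}

We claim that, for $x\in\mathcal C$,
\begin{equation}\label{hitlow}
\PP(x\text{ is hit in }J_i\mid X_{s_i}=y)\ge\frac{a_i(y)}{1-\beta_i+\eta}.
\end{equation}
Indeed, $O_x\subset S\cap B(x_0,3r_k)$, so $\sum_{t\in J_i}e_t(X_t-x)$ has conditional mean at least $a_i(y)$. Suppose that the first hit occurs at time $s\in J_i$ and position $x+w$, and consider the conditional mean of the same sum. The terms with $t-s>\tau_{k+2}$ contribute at most $C/\sqrt K$, by \eqref{gauss} and \eqref{middle}. Each of the other terms is $(1+o(1))\EE_we_t(W_{t-s})$ by Lemma \ref{kernel}, because $\rho(x)/r_{k+2}\to\infty$. These terms add up to at most $1-\beta_i+o(1)$, since $U_s(w)=1$ and the times $t\ge s_i+\tau_{k-3}$ contribute $\beta_i+o(1)$ to $U_s(w)$. This proves \eqref{hitlow}.

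Next put
\[
\Psi_i(y)=\frac1{2(1+2\eta)}\,\EE\Big[\sum_{l\ge i}a_l(X_{s_l})\Bigm|X_{s_i}=y\Big],
\]
which vanishes at the end of $A$. We have $\underline q_u\le q_u(\cdot,x_0)$. So the semigroup property and the last assertion of Lemma \ref{kernel} give
\begin{equation}\label{Psi}
\Psi_i\le\frac{1+o(1)}{1+2\eta}\sum_{t\in J,\ t\ge s_i}m_t\varphi_{t-s_i}(0).
\end{equation}
Use this with $i+1$ in place of $i$. The times $t<s_i+\tau_{k-3}$ are covered by \eqref{middle}, and the others contribute $\beta_i+o(1)$ to the sum. Therefore
\begin{equation}\label{Psi2}
1-\Psi_{i+1}\ge1-\frac{\beta_i+\eta}{1+2\eta}=\frac{1-\beta_i+\eta}{1+2\eta}>0 .
\end{equation}

\medskip\noindent\emph{Step 3: a square-root supermartingale.}
Let $Z_s$ be the number of points of $\mathcal C$ not hit at any retained time before $s$. On $\{Z_{s_i}>0\}$ put $R_i=1-(Z_{s_{i+1}}/Z_{s_i})^{1/2}$. Then $R_i\ge\frac12(1-Z_{s_{i+1}}/Z_{s_i})\ge0$. By \eqref{hitlow} and \eqref{Psi2},
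\[
\EE\big[R_i\,(1-\Psi_{i+1}(X_{s_{i+1}}))\mid\F_{s_i}\big]\ge\frac{a_i(X_{s_i})}{2(1+2\eta)} .
\]
By the definition of $\Psi_i$, this says that $\sqrt{Z_{s_i}}\,(1-\Psi_i(X_{s_i}))$ is a supermartingale within $A$. Write $h_j$ for the function $\Psi_0$ of the $j$th $1$-block. We obtain
\[
\EE\big[\sqrt{Z_{(j+1)\tau_1}}\mid\F_{j\tau_1}\big]\le\sqrt{Z_{j\tau_1}}\,\big(1-h_j(X_{j\tau_1})\big).
\]
With $\Lambda=\sum_jh_j(X_{j\tau_1})$ it follows that $\EE[\sqrt{Z_\infty}\,e^\Lambda]\le\sqrt{\#\mathcal C}$.

The set $J$ avoids the head of $A$. So \eqref{Psi} and Lemma \ref{return} give $\|h_j\|_\infty\le C/K$, as in \eqref{middle}. By reversibility $\nu(q_u(\cdot,x_0))=g(x_0)$. For $\tau_{k-1}\le u\le1$, \eqref{gauss} and \eqref{holder} give
\[
0\le q_u(y,x_0)-\underline q_u(y)\le Cu^{-1}\min\{n^{-\zeta/2},\,e^{-|y-x_0|^2/(Cu)}\},
\]
and the right side has integral $o(1)$. Hence $\nu(h_j)=(1+o(1))g(x_0)v(J)/(2+4\eta)$.

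By \eqref{small}, Lemma \ref{conc} applies with $m=1$. By \eqref{mass} and $g_0\gamma=2$, we have $\EE\Lambda\ge(1-4\eta)(1+b)L$. Thus
\[
\PP(Z_\infty\ge1)\le\big(2+\sqrt{\#\mathcal C}\big)e^{-(1-\eta)\EE\Lambda}\le CL\,\frac{r_k}\eps\,\eps^{(1-5\eta)(1+b)} .
\]
Summing over the $O(1/r_k)$ groups and over $k$ gives $O(\eps^{3b/4})$. \qed

\subsection{Proof of Theorem \ref{main} b)}

We may assume $b<1$. A quantity is called \emph{negligible} if it is $O(\eps^m)$ for every $m$.

\medskip\noindent\emph{Step 1: test points.}
If $\gamma=d/g_0$, put $d'=d$ and let $R$ be a small closed ball in the interior of $S$ on which $g\le(1+b/8)g_0$. This includes the case $d=2$. Otherwise put $d'=d-1$ and let $R$ be a small closed patch of $\partial S$ on which $g\le(1+b/8)g_1$. By fixing two disjoint candidates for $R$, we can arrange that its distance from $z$ is bounded below independently of $z$.

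If $d\ge3$, take $K$ large and $k_0=K-2$. If $d=2$, take $\alpha\le b/16$ small, then $K$ large, and $k_0=\lfloor\alpha K\rfloor$. Put $\tau=\tau_{k_0}$, and choose a maximal $r_{k_0-1}$-separated subset of $R$. If $d\ge3$, each of its points forms a \emph{cluster} by itself. If $d=2$, each is replaced by the cluster of points of $\eps\mathbb Z^2$ within distance $r_{k_0+2}/2$ of it. In both cases the number of these \emph{test points} is $N\asymp n^{(K-3)d'/2}$.

If $D(\I)<\eps$, then the event $E$ that all test points are hit occurs. By monotone convergence it suffices to bound $\PP_z(E)$ for finite $\I$. Split $E$ according to the largest $t\in\I$ such that all test points are hit in $\I\cap[t,\infty)$. Each piece depends only on the path from time $t$ on, and forces $X_t$ to be within $\eps$ of a test point. At such positions $q_t(z,\cdot)$ is bounded uniformly in $t>0$, by \eqref{gauss}, and $t=0$ is impossible. Hence $\PP_z(E)=O(\PP_\nu(E))$. From now on $\PP=\PP_\nu$.

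Remove from $\I$ the times in heads of $k$-blocks with $k_0\le k\le K-2$, and let $J_j$ be what remains in the $j$th $k_0$-block. Hits refer to these sets unless we say otherwise. By \eqref{average} we can first translate $\I$ so that
\begin{equation}\label{shift}
\sum_jv(J_j)+\sqrt n\sum_{\text{heads }A}v(\I\cap A)\le V_\tau+o(1)\le CL .
\end{equation}
A non-empty $J_j$ has $v(J_j)\ge\omega_d\eps^d$. So the number of non-empty blocks of all levels up to $K$ is polynomial in $1/\eps$, and negligible errors remain negligible when summed over them.

\medskip\noindent\emph{Step 2: a change of measure.}
For a test point $x$ let $h_j^x$ be the probability that $x$ is hit in $J_j$, as a function of $X_{j\tau}$. Put
\[
\Lambda_x=\sum_jh_j^x(X_{j\tau}),\qquad M_x=\prod_j\frac{\ind\{x\text{ is not hit in }J_j\}}{1-h_j^x(X_{j\tau})},\qquad d\QQ_x=M_x\,d\PP .
\]
Under the probability $\QQ_x$, the path in each block is conditioned not to hit $x$ in that block. We also write $\QQ_x$ for expectations. By \eqref{small} and the choice of $\alpha$ and $K$, the quantities $\|h_j^x\|_\infty$ and $\Gamma(\tau)\nu(h_j^x)$ are smaller than any prescribed constant.

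Lemmas \ref{window} and \ref{compare} and \eqref{shift} give
\[
\EE\Lambda_x\le(1+o(1))\frac{(1+b/8)(1-b)}{1-b/16}\,d'L\le(1-3b/4)d'L .
\]
Put $F_1=(1-b/2)d'L$. Lemma \ref{conc} with $F=d'L$, $\eta=b/4$ and $m=3$ gives $\PP(\Lambda_x>F_1)\le2e^{-3d'L}$. Stop at the first time $j\tau$ at which $\sum_{i\le j}h_i^x(X_{i\tau})>F_1$. The density of $\QQ_x$ up to that time is at most $e^{2F_1}$, so
\begin{equation}\label{good1}
\QQ_x(\Lambda_x>F_1)\le2\eps^{d'} .
\end{equation}

Let $\phi_j$ be the density of $X_{j\tau}$ under $\QQ_x$ with respect to $\nu$. Then $\phi_0=1$, and reversibility gives $\phi_{j+1}\le P_\tau\phi_j+2P_\tau(h_j^x\phi_j)$. Iterating $\min(j,1/\tau)$ times and using \eqref{gauss},
\[
\|\phi_j\|_\infty\le C+C\,\Gamma(\tau)\max_i\nu(h_i^x)\,\max_{i<j}\|\phi_i\|_\infty\le C+\tfrac12\max_{i<j}\|\phi_i\|_\infty .
\]
So the $\phi_j$ are uniformly bounded, and $\QQ_x\le C\PP$ on events that depend on a single $k_0$-block. Lemma \ref{compare} and \eqref{shift} now yield
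\begin{equation}\label{good2}
\QQ_x(x\text{ is hit at a removed time})\le CL/\sqrt n .
\end{equation}

\medskip\noindent\emph{Step 3: nearby points in the plane.}
In this step and the next, $d=2$. Start the process in a fixed small neighbourhood of $R$ and run it for a time $\tau$. It reaches $\partial S$ with negligible probability. The stochastic integral in Girsanov's formula has quadratic variation at most $C\tau$, so it exceeds $L\sqrt\tau$ in absolute value with negligible probability. Thus probabilities for $X$ and for $W$ agree up to a factor $1+o(1)$ and a negligible term. From other starting points, a test point is hit within time $\tau$ with negligible probability. We may therefore use Lemma \ref{return} with $C'=1+o(1)$.

Let $J$ lie in a $k$-block and avoid its head, with $k_0\le k\le K-2$. Let $x,y$ be test points with $|x-y|\le r_{k+2}$, and let $h^x,h^y$ be the probabilities of hitting them in $J$, as functions of the starting point of the block. Then, uniformly,
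\begin{equation}\label{harnack}
h^y=(1+o(1))h^x+\text{a negligible term}.
\end{equation}
It is enough to check this for $W$. There $h^y(w)=h^x(w+x-y)$, and $h^x=\varphi_{\tau_{k+1}}*\psi$ for a function $0\le\psi\le1$. Translation by $x-y$ changes $\varphi_{\tau_{k+1}}$ by a factor $1+O(L/\sqrt n)$ on $B(0,Lr_{k+1})$, and the mass outside that ball is negligible. This proves \eqref{harnack}.

In particular, for $x,y$ in the same cluster, \eqref{harnack} and \eqref{small} give
\begin{equation}\label{My}
M_y\le\ind\{y\text{ is not hit}\}\exp(\Lambda_x+CL/K)\qquad\text{on }\{\Lambda_x\le F_1\}.
\end{equation}

\medskip\noindent\emph{Step 4: the intermediate scales.}
Fix $x$ and $k_0+2\le k<K_1$. Divide the $j$th $k_0$-block into $(k-2)$-blocks $[s_i,s_{i+1})$, and put
\begin{gather*}
\ell_i=\PP\big(x\text{ is hit in }J_j\cap[s_i,s_{i+1})\mid\F_{s_i}\big),\qquad u_i=\PP\big(x\text{ is not hit in }J_j\cap[s_i,\infty)\mid\F_{s_i}\big),\\
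Y_j=\sum_i\ell_i/u_i,\qquad\Lambda_x^k=\sum_jY_j .
\end{gather*}
There is no observation in $[s_i,s_i+\tau_{k-1})$, so Lemma \ref{return} gives
\[
u_i\ge1-\frac{k-1-k_0}{K-k_0}-o(1)\ge\frac1K .
\]
By the definition of $\QQ_x$, and by splitting according to the first hit,
\[
\QQ_x\Big[\sum_{l\ge i}\frac{\ell_l}{u_l}\Bigm|\F_{s_i}\Big]
=\frac1{u_i}\sum_{l\ge i}\EE\big[\ind\{x\text{ is not hit in }J_j\cap[s_i,s_l)\}\,\ell_l\mid\F_{s_i}\big]=\frac{1-u_i}{u_i}\le K .
\]
It follows that $\QQ_x[Y_j\mid\F_{j\tau}]\ge h_j^x(X_{j\tau})$ and $\QQ_x[Y_j^2\mid\F_{j\tau}]\le2K\,\QQ_x[Y_j\mid\F_{j\tau}]$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
\[
\QQ_x\big[e^{-Y_j/K^2}\mid\F_{j\tau}\big]\le\exp\big(-K^{-2}(1-1/K)h_j^x(X_{j\tau})\big).
\]
Markov's inequality for the resulting supermartingale gives
\begin{equation}\label{good3}
\QQ_x\big(\Lambda_x^k<(1-1/K)\Lambda_x-L/K\big)\le\eps^{1/K^3}.
\end{equation}

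Now let $y$ be a test point with $r_{k+1}<|x-y|\le r_k$, and put $\vartheta_k=(k+1-k_0)/(K-k_0)$. Given $\F_{s_i}$, the $\QQ_x$-probability that $y$ is hit in $J_j\cap[s_i,s_{i+1})$ equals
\[
\frac1{u_i}\,\PP\big(y\text{ is hit in }J_j\cap[s_i,s_{i+1}),\ x\text{ is not hit in }J_j\cap[s_i,\infty)\mid\F_{s_i}\big).
\]
By \eqref{harnack}, the first of these two events has probability $(1+o(1))\ell_i$, up to a negligible term. If it occurs and the second fails, one of two things happens.
\begin{itemize}
\item After first hitting $y$, the path visits $O_x$ within time $\tau$. Given that hit, this has probability at most $\vartheta_k+o(1)$, by Lemma \ref{return}.
\item The path hits $x$ in $J_j\cap[s_i,s_{i+1})$ and then visits $O_y$ within time $\tau_{k-2}$. By the same lemma this has probability at most $C\ell_i/\sqrt K$.
\end{itemize}
Both bounds allow the second visit to occur at any time, which is why they hold for every schedule. The displayed probability is thus at least $(1-\vartheta_k-C/\sqrt K)_+\,\ell_i/u_i$, up to a negligible term. Applying \eqref{hazard} under $\QQ_x$,
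\begin{equation}\label{two}
\QQ_x\Big[\ind\{y\text{ is not hit}\}\exp\big((1-\vartheta_k-C/\sqrt K)_+\Lambda_x^k\big)\Big]\le2 .
\end{equation}

\medskip\noindent\emph{Step 5: the second moment.}
Let $G_x$ be the event that none of the events in \eqref{good1}, \eqref{good2} and, if $d=2$, \eqref{good3} for $k_0+2\le k<K_1$ occurs. Put $Z=N^{-1}\sum_xM_x\ind_{G_x}$. If $Z>0$, some test point is not hit at any time of $\I$. The three estimates give $\EE Z\ge1-\eps^{c}$ for some $c>0$.

If $x$ and $y$ lie in different clusters, then $\min(h_j^x,h_j^y)$ is uniformly negligible, by \eqref{exit}. The $j$th factor of $M_xM_y$ has conditional mean at most $1/(1-\min(h_j^x,h_j^y))$. So $\EE M_xM_y\le1+\eps$, and
\[
\EE Z^2\le1+\eps+\max_x\Sigma_x,\qquad\Sigma_x=\frac1N\sum_{y\text{ in the cluster of }x}\QQ_x[M_y\ind_{G_x}] .
\]
For $d\ge3$ we have $\Sigma_x\le e^{(1+o(1))F_1}/N=\eps^{d'(b/2-3/K)+o(1)}$, which is a positive power of $\eps$ for large $K$.

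For $d=2$ and $r_{k+1}<|x-y|\le r_k$ with $k<K_1$, the bounds \eqref{My} and \eqref{two} and the definition of $G_x$ give
\[
\QQ_x[M_y\ind_{G_x}]\le\exp(\vartheta_kF_1+CL/\sqrt K)\le n^{k+1-k_0}\eps^{-C/\sqrt K}.
\]
The last inequality uses $F_1/(K-k_0)\le(2-b)L/((1-\alpha)K)\le\log n$. For $|x-y|\le r_{K_1}$, including $y=x$, the same bound with $k=K_1$ follows from \eqref{My} alone, because $1-\vartheta_{K_1}\le C/\sqrt K$. The proportion of test points within distance $r_k$ of $x$ is $O(n^{K-k}/N)=O(n^{3-k})$. Therefore
\[
\Sigma_x=O\big(n^{4-k_0}\eps^{-C/\sqrt K}\big)=O\big(\eps^{2\alpha-10/K-C/\sqrt K}\big)\le\eps^\alpha
\]
when $K$ is large in terms of $\alpha$.

In all cases $\PP(Z>0)\ge(\EE Z)^2/\EE Z^2\ge1-\eps^{c}$, after decreasing $c$. With Step 1 this proves b). \qed

\subsection{Proof of Theorem \ref{battery}}

Put $\capa(\eps)=\pi/L$ if $d=2$, and $\capa(\eps)=c_d\eps^{d-2}$ if $d\ge3$. Suppose that $\log^+(1/\delta_1)=o(L)$ if $d=2$, or that $\delta_1/\eps^2\to\infty$ if $d\ge3$. We claim that, whatever $p$ and $\delta_2$ are,
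\begin{equation}\label{VB}
V\sim B\capa(\eps).
\end{equation}
Choose $\sigma=o(\delta_1\wedge1)$ satisfying the same condition as $\delta_1$. The windows $[t,t+\sigma]$ contained in $\I$ have measure at least $p(\delta_1-\sigma)$, and those meeting $\I$ have measure at most $p(\delta_1+\sigma)$. So $V_\sigma\sim Bv([0,\sigma])/\sigma$, and \eqref{VB} follows from Lemma \ref{window} and \eqref{spitzer}.

If $d=2$ and $\eps=\eps_B^x$ with $x>0$ fixed, then $V/(\gamma L)\to x^{-2}$. For $x\ne1$ the probabilities in Theorem \ref{main} are at most $e^{-c\sqrt p}$, since $B\ge cp$. The Borel--Cantelli lemma gives a).

If $d\ge3$ and $\eps=x\eps_B$, then $V/(\gamma L)\to x^{d-2}$. This gives convergence in probability. For large $x$ the bound in Theorem \ref{main} a) is summable in $p$, so $\Don=O(\eps_B)$ a.s. If $\delta_1,\delta_2$ are fixed, the bounds are summable along $p=\lfloor(1+\eta)^k\rfloor$ for every $x\ne1$ and $\eta>0$. In that case $\Don$ is non-increasing in $p$, and letting $\eta\to0$ gives almost sure convergence. \qed

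\subsection{Proof of Theorem \ref{design} and Corollary \ref{fixes}}

\begin{lemma}\label{planar}
Let $d=2$ and fix $\theta=\delta_1/\Delta\in[0,1)$. If $\eps\to0$, $\Delta\to0$ and $T\to\infty$, then
\[
V\sim\frac T{\mathcal R},\qquad\text{where }\ \mathcal R=\frac\Delta{v([0,\delta_1])}+\frac1{2\pi}\log\frac1{\Delta\vee\eps^2}.
\]
\end{lemma}

\begin{proof}
Write $v_1=v([0,\delta_1])$, and note that $\mathcal R\to\infty$. Start $W$ in $O_0$ at a time in an on-period. Apply the last exit decomposition to the $l$th following on-period, approximated by finite sets. For $l\ge1\vee(\eps^2/\Delta)$, it shows that $O_0$ is visited in that period with probability
\[
\frac{v_1}{2\pi l\Delta}\Big(1+O\Big(\frac1l+\frac{\eps^2}{l\Delta}\Big)\Big).
\]
The smaller values $l\ge1$ contribute at most $\eps^2/\Delta\le v_1/\Delta$ in total, and the current period contributes $1$. So for fixed $a>0$, the mean number of periods $0\le l\le a/\Delta$ with a visit is $(v_1/\Delta)(\mathcal R+O_a(1))$.

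Let $J$ consist of $m\sim1/\Delta$ consecutive on-periods. Under $\WW$, the number of them with a visit has integral $mv_1$. Stopping at the first visit gives $mv_1\le v(J)(v_1/\Delta)(\mathcal R+O(1))$. Counting also the next $\lfloor a/\Delta\rfloor$ periods gives $(m+a/\Delta)v_1\ge v(J)(v_1/\Delta)(\mathcal R+O_a(1))$. As $a$ is arbitrary, $v(J)\sim1/\mathcal R$. Integrating over windows proves the lemma.
\end{proof}

\noindent\emph{Proof of Theorem \ref{design}.}
Let $d=2$ and $\eps=\eps_T^x$. Passing to subsequences, assume that $\log^+(1/\Delta)/\log(1/\eps_T^2)\to y'\in[0,\infty]$, so that $y=y'\wedge1$. Use \eqref{VB} if $y'=0$, and Lemma \ref{planar} with \eqref{spitzer} if $y'>0$. In both cases
\[
\frac{\gamma L}V\to x\Big(x\wedge y'+\frac{(x-y')_+}\theta\Big).
\]
The right side is strictly increasing in $x$. It equals $1$ at the positive root of $x^2-(1-\theta)yx-\theta=0$. Theorem \ref{main} gives a).

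Let $d\ge3$ and $\eps=x\eps_T$. If $\Delta/\eps^2\to\infty$, then \eqref{VB} gives $V/(\gamma L)\to\theta x^{d-2}$. If $\Delta/\eps^2\to0$, every time in $[0,T]$ is followed within $o(\eps^2)$ by an observation. Then \eqref{thin} and \eqref{spitzer} give $V\sim T\capa(\eps)$, so $V/(\gamma L)\to x^{d-2}$. Theorem \ref{main} gives b). \qed

\medskip\noindent\emph{Proof of Corollary \ref{fixes}.}
Fix $x>0$ and define $\eps$ by $\pi p\eps^2=(\log p)/x$. Then $\gamma L\sim(\log p)/g_0$. If $\Delta\to0$, Lemma \ref{planar} with $v_1=\pi\eps^2$ gives
\[
\frac{\log p}V=(1+o(1))\Big(x+\frac{\log p}{2\pi T}\log\frac1{\Delta\vee\eps^2}\Big)\to x+\frac1{2\pi a}.
\]
If $\Delta$ is bounded below, then $a=\infty$, and Lemma \ref{window} gives $V\sim\pi p\eps^2$, with the same limit. By passing to subsequences, these two cases suffice. The limit is smaller than $g_0$ for $x<g_0-1/(2\pi a)$ and larger for $x>g_0-1/(2\pi a)$. Theorem \ref{main} completes the proof. \qed

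\end{document}
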